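\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pen}{\mathrm{pen}}

\begin{document}
\begin{frontmatter}

\title{Thresholded linear models for current status data:\\
the worst-case price is an iterated logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A lifetime $Y$ with covariate $X$ is inspected once, at a time $T$, and only the
indicator of $Y\le T$ is recorded. Plancade (2013) estimates the conditional
distribution function of $Y$ by least squares on linear models, and her oracle
inequality charges $D/n$ for a model of dimension $D$. She leaves open the case
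of thresholded models, whose elements are clipped to $[0,1]$ and whose bias can
be much smaller.

We show that, in the worst case over designs and models, competing with a
thresholded model costs $D\log\log(n/D)/n$, up to constants and for $n/D$ large.
No estimator can pay less. For the empirical risk this is proved with piecewise
affine models and a suitable fixed design. For the $L^2$-risk it is proved with
the uniform design, a specially built model and $\log n\le D\le\sqrt n$. Matching
upper bounds hold for all designs and models, and improve on the factor $\log n$
given by Vapnik--Chervonenkis theory. Finally, least squares on thresholded models
with any penalty proportional to $D/n$ is inconsistent on some designs, even for
a uniform lifetime.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In a current status study the lifetime $Y$ is never seen. Each subject is examined
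at a single time $T$, independent of $Y$ given a covariate $X$, and the examination
tells whether the event has already occurred. The data are
\begin{equation}\label{sample}
(X_i,T_i,\delta_i)_{i=1,\dots,n},\qquad \delta_i=\ind_{\{Y_i\le T_i\}},
\end{equation}
and the target is the conditional cumulative distribution function (c.d.f.)
$F(x,y)=\Prob[Y\le y\,|\,X=x]$. Given the design $(X_i,T_i)_{i\le n}$, the
$\delta_i$ are independent Bernoulli variables with means $F(X_i,T_i)$.

Without a covariate, the maximum likelihood estimator is analysed by \citet{GW},
adaptive least-squares estimators by \citet{BC}, and sharp minimax constants by
\citet{Efr}. \citet{Pla} includes a covariate. She fits least squares on linear
spaces $S_m$ of dimension $D_m$, selects one of them with a penalty
$\theta D_m/(4n)$, $\theta>1$, and clips the result to $[0,1]$. Her Theorem~4.1
bounds the empirical risk, on any design, by a multiple of
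\begin{equation}\label{old}
\inf_m\Big\{\inf_{t\in S_m}\|F-t\|_n^2+\frac{D_m}{n}\Big\},
\end{equation}
and her Theorem~4.2 is the analogue for the $L^2$-risk.

The clipped estimator belongs to the \emph{thresholded model}
$$\tilde S_m=\{\tau(t):t\in S_m\},\qquad \tau(v)=\max(0,\min(v,1)),$$
whereas the bias in (\ref{old}) is that of $S_m$. The difference can be large. If
$Y=(X+U)/2$ with $U$ uniform on $[0,1]$ and independent of $X$, then
$F(x,y)=\tau(2y-x)$ lies in a thresholded model of dimension three, but in no space
of piecewise polynomials on a rectangular grid. Section~7.4 of \citet{Pla} proposes
thresholded models and leaves the control of their stochastic term open. Can $S_m$
be replaced by $\tilde S_m$ in (\ref{old})?

Vapnik--Chervonenkis (VC) theory allows this at the cost of a factor $\log n$
\citep[Chapters 11 and 12]{GKKW}. \citet{MVZ} remove the logarithm for clipped
least squares under an arbitrary random design, but their benchmark remains the
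linear space; their procedure based on the class of clipped functions has a term
$D\log(n/D)/n$. To our knowledge, nothing sharper was known between the orders
$D/n$ and $D\log(n/D)/n$.

We show that neither order is the right one. Our main result is that \emph{no
estimator} can compete with thresholded models at a cost of smaller order than
$D\log\log(n/D)/n$, even if $F$ is known to be a conditional c.d.f. We also prove
that this cost always suffices.

Section~\ref{s-not} fixes the notation and Section~\ref{s-est} defines the
estimator. Upper bounds are stated in Section~\ref{s-up} and lower bounds in
Section~\ref{s-low}. Section~\ref{s-ex} gives an example in which every penalty
proportional to the dimension fails. Section~\ref{s-disc} is a discussion, and
Section~\ref{s-proofs} contains the proofs.

\section{Notations}\label{s-not}

The design points lie in $A=[0,1]^2$, and $({\bf X,T})$ denotes the design. Let
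$\mathcal F$ be the set of conditional c.d.f.'s on $A$, that is, of measurable
functions $A\to[0,1]$ which are non-decreasing and right-continuous in $y$. Put
$\xi_i=\delta_i-F(X_i,T_i)$ and
$$\|t\|_n^2=\frac1n\sum_{i=1}^nt^2(X_i,T_i),\qquad
\nu_n(t)=\frac1n\sum_{i=1}^n\xi_i\,t(X_i,T_i).$$
The norm of $L^2(A)$ is $\|\cdot\|$. When the design is i.i.d.\ with law $P$, the
norm of $L^2(P)$ is $\|\cdot\|_P$. We write
$$\Lambda(v)=\log\log(16+v)\ge1,\qquad v\ge0.$$
This function is concave, so $D\mapsto D\Lambda(n/D)$ is increasing. The letters
$c,C$ denote positive numerical constants which may change from line to line.

For an integer $G\ge1$, the \emph{$G$ strips} are obtained by cutting $A$ along the
lines $x=l/G$. For $n\ge512G$ we set
\begin{equation}\label{defJ}
J(n,G)=\big\lfloor\log_8\log_2(n/(2G))\big\rfloor\ \ge\ c\,\Lambda(n/G).
\end{equation}

\section{Model selection estimator}\label{s-est}

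\subsection{Collection of thresholded models}

Let $\{S_m,m\in I_n\}$ be a finite collection of linear spaces of measurable
functions on $A$, with dimensions $D_m\ge1$. We only assume that
$${\bf(H')}\qquad\qquad \sum_{m\in I_n}e^{-D_m}\le\Sigma .$$
For tensor product collections, Assumption {\bf(H)} of \citet{Pla} implies
${\bf(H')}$ with $\Sigma$ independent of $n$.

\subsection{Penalized least squares}

With $\gamma_n(g)=n^{-1}\sum_i(\delta_i-g(X_i,T_i))^2$, define
\begin{equation}\label{estim}
\widehat F_m\in\arg\min_{g\in\tilde S_m}\gamma_n(g),\qquad
\widehat m\in\arg\min_{m\in I_n}\{\gamma_n(\widehat F_m)+\pen(m)\}.
\end{equation}
Thus clipping comes before fitting. The values taken by $\tilde S_m$ on the design
form a finite union of polytopes, so minimizers exist. Any measurable choice of them
is allowed. Except in Section~\ref{s-ex}, the penalty is
\begin{equation}\label{pen}
\pen(m)=\kappa\,\frac{D_m\Lambda(n/D_m)}{n}.
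\end{equation}

\section{Non-asymptotic upper bounds}\label{s-up}

\subsection{Oracle inequality for the empirical risk}

\begin{theorem}\label{T-up}
There is a numerical constant $\kappa_0\ge1$ such that, under ${\bf(H')}$ and for
$\kappa\ge\kappa_0$, every design and every $F$ satisfy
$$\E\big[\|\widehat F_{\widehat m}-F\|_n^2+\pen(\widehat m)\,\big|\,{\bf X,T}\big]
\le2\inf_{m\in I_n}\Big\{\inf_{g\in\tilde S_m}\|F-g\|_n^2+\pen(m)\Big\}
+\frac{C\Sigma}{n}.$$
\end{theorem}

\noindent\textbf{Comments.}
\begin{enumerate}[1)]
\item The proof uses neither the monotonicity of $F$ nor the dimension of the
covariate. It applies to any independent responses with values in $[0,1]$.
\item If $\eta\le F\le1-\eta$ on the design, the same proof allows $\Lambda(1/\eta)$
in place of $\Lambda(n/D_m)$. The iterated logarithm is therefore due to the two
tails of the lifetime distribution.
\end{enumerate}

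\subsection{Oracle inequality for the integrated risk}

For $n\ge3$, compute (\ref{estim}) on three disjoint subsamples of size
$\lfloor n/3\rfloor$, with that size in place of $n$ in the penalty. Let $\check F$ be
the pointwise median of the three estimators.

\begin{theorem}\label{T-upL2}
Assume ${\bf(H')}$ and $\kappa\ge\kappa_0$. If the design is i.i.d.\ with an
arbitrary law $P$ on $A$, then
$$\E\|\check F-F\|_P^2\le C\inf_{m\in I_n}
\Big\{\inf_{g\in\tilde S_m}\|F-g\|_P^2+\pen(m)\Big\}+\frac{C\Sigma}{n}.$$
\end{theorem}

\section{Minimax study around a thresholded model}\label{s-low}

For a linear space $S$ and $r>0$, consider the conditional c.d.f.'s whose squared
distance to $\tilde S$ is at most $r$:
$$\mathcal F_n(S,r)=\Big\{F\in\mathcal F:\inf_{g\in\tilde S}\|F-g\|_n^2\le r\Big\}.$$
The set $\mathcal F(S,r)$ is defined in the same way with $\|\cdot\|$. Below,
$\inf_{\widehat F}$ runs over all estimators based on (\ref{sample}). They may depend
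on $S$ and need not take their values in $\tilde S$.

\subsection{Lower bound for the empirical risk}

\begin{theorem}\label{T-low}
Let $G\ge1$ and $n\ge512G$. There is a fixed design such that, for every linear space
$S$ containing the functions which are affine on each of the $G$ strips,
$$\inf_{\widehat F}\ \sup_{F\in\mathcal F_n(S,G/n)}\E\|\widehat F-F\|_n^2
\ \ge\ \frac{G\,J(n,G)}{20\,n}.$$
\end{theorem}

\noindent\textbf{Comments.}
\begin{enumerate}[1)]
\item The theorem covers the piecewise polynomial models of \citet{Pla} as soon as the
degree is one in each variable; the smallest such model has dimension $4G$. For
histograms $\tilde S\subset S$, and there is nothing to pay.
\item Suppose that on this design some estimator has risk at most
$C_1\inf_{g\in\tilde S}\|F-g\|_n^2+r$ for all $F\in\mathcal F$. Then
$r\ge(J(n,G)/20-C_1)G/n$. No fixed leading constant $C_1$ removes the iterated
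logarithm.
\end{enumerate}

\subsection{Lower bound for the $L^2$-risk}

The design of Theorem~\ref{T-low} is very irregular. The next result shows that a
regular design does not help.

\begin{theorem}\label{T-lowL2}
Let the design be i.i.d.\ uniform on $A$. There is a numerical constant $n_0$ such
that, for $n\ge n_0$ and $\log n\le D\le\sqrt n$, some tensor product
$S=S^{(1)}\otimes S^{(2)}$ of dimension at most $D$ satisfies
\begin{equation}\label{A3}
\|v\|_\infty^2\le10\dim(S^{(j)})\int_0^1v^2,\qquad v\in S^{(j)},\ j=1,2,
\end{equation}
and
$$\inf_{\widehat F}\ \sup_{F\in\mathcal F(S,D/n)}\E\|\widehat F-F\|^2
\ \ge\ c\,\frac{D\log\log n}{n}.$$
\end{theorem}

Condition (\ref{A3}) is Assumption ${\bf(A_3)}$ of \citet{Pla}. When
$D\le\sqrt n/\log n$, the collection $\{S\}$ meets every hypothesis of her
Theorem~4.2. The space $S$ depends on $n$ and $D$, and it is not one of the classical
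approximation spaces.

\subsection{Optimality in the minimax sense}

\begin{Corollary}\label{Cor}
For $4\le D\le n/128$,
$$c\,\frac{D\Lambda(n/D)}{n}\le\sup_{({\bf X,T})}\ \sup_{\dim S\le D}\
\inf_{\widehat F}\ \sup_{F\in\mathcal F_n(S,D/n)}\E\|\widehat F-F\|_n^2
\le C\,\frac{D\Lambda(n/D)}{n}.$$
For $n\ge n_0$, $\log n\le D\le\sqrt n$ and the uniform design, the same two bounds
hold for $\sup_{\dim S\le D}\inf_{\widehat F}\sup_{F\in\mathcal F(S,D/n)}
\E\|\widehat F-F\|^2$.
\end{Corollary}

The upper bounds are Theorems~\ref{T-up} and~\ref{T-upL2} for a single model. The lower
bounds are Theorem~\ref{T-low} with $G=\lfloor D/4\rfloor$, and Theorem~\ref{T-lowL2}.

\section{An example: a uniform lifetime}\label{s-ex}

The lower bounds above use a small bias. Least squares on thresholded models pays the
iterated logarithm even without bias. Let $F(x,y)=y$, and let $S_G$ be the space, of
dimension $12G$, of functions which on each of the $G$ strips are polynomials of degree
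at most $2$ in $x$ and at most $3$ in $y$.

\begin{Proposition}\label{P-ex}
Let $n\ge512G$ and $J=J(n,G)$. There is a fixed design with the following property.
For every collection containing $S_G$, and every non-negative penalty whose value at
$S_G$ is at most $GJ/(4n)$, every estimator (\ref{estim}) satisfies
$$\E\|\widehat F_{\widehat m}-F\|_n^2\ge\frac{(J-6)\,G}{32\,n}.$$
\end{Proposition}

Take the collection $\{S_G,\,G\le n\}$ and the penalty $\theta D_m/(4n)$, with any
$\theta>0$. Choose $G=\lfloor n/C(\theta)\rfloor$, where $C(\theta)$ is so large that
$J\ge12\max(1,\theta)$. On the corresponding designs the risk stays bounded away from
zero. Yet $F\in S_1$, so by (\ref{old}) the estimator of \citet{Pla} has risk $O(1/n)$
on the same data when $\theta>1$. Exchanging the order of clipping and fitting turns a
parametric rate into inconsistency.

\section{Discussion}\label{s-disc}

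\subsection{Summary of the results}

Sort the design points according to $p=\min(F,1-F)$, in classes $q^2<p\le q$. In one
class, a thresholded model has a local complexity of order $D\log(1/q)$, whatever $n$
is. But each unlikely response that it fits has probability at most $q$. The two
logarithms cancel, and the class costs $D/n$. About $\log\log(n/D)$ classes lie above
the level $D/n$.

The lower bounds show that the same parameters can be spent again in every class. For
this the design is arranged as a tree, with one generation per class, and a single real
parameter selects a whole branch.

\subsection{Contribution with respect to extant literature}

Logarithmic factors in classification with bounded noise are related to local entropies
by \citet{ZH}. \citet{VZ} prove that least squares constrained to a Euclidean ball can
be suboptimal. A minimax rate $k\log\log(n/k)/n$ is found by \citet{GHZ} for monotone
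step functions in Gaussian noise, where it comes from the law of the iterated logarithm.
Here it comes from the Poisson tails of rare responses.

Several tools are borrowed. The second moment calculation for a path hidden in a tree is
in the spirit of \citet{ACHZ}. Lemma~\ref{L-class} combines the random sampling argument
of \citet{CS} with the bound of \citet{CLMMPS} on leverage scores. The proof of
Theorem~\ref{T-upL2} adapts to regression the majority-of-three argument of \citet{AHLZ}.

\subsection{Perspectives}

We have not determined the worst-case minimax risk when $F$ belongs exactly to $\tilde S$,
nor the cost of the classical models under the uniform design. The minimization
(\ref{estim}) is not convex, and we make no computational claim.

\section{Proofs}\label{s-proofs}

\subsection{Classical inequalities}

We use four known facts. The first three are Theorems 2.9, 6.10 and 11.6 of \citet{BLM}.
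The last one is the bound of \citet{WD} on the VC dimension, combined with Sauer's lemma.
\begin{enumerate}[(F1)]
\item If $\zeta_i\le1$ are independent and centred, then for $\lambda>0$,
$\log\E e^{\lambda\sum\zeta_i}\le(e^\lambda-1-\lambda)\sum\E\zeta_i^2$.
\item If $W$ is a convex $\sigma$-Lipschitz function of independent $[0,1]$-valued
variables, then $\Prob[W>\E W+x]\le e^{-x^2/(2\sigma^2)}$ for $x>0$.
\item If the $\varphi_i$ are $1$-Lipschitz with $\varphi_i(0)=0$, the $\varepsilon_i$ are
independent random signs and $U$ is a bounded set of vectors, then
$\E\sup_{u\in U}\sum\varepsilon_i\varphi_i(u_i)\le\E\sup_{u\in U}\sum\varepsilon_iu_i$.
\item If $V$ is a space of functions of dimension at most $d$ and $f$ is a fixed function,
the sets $\{v+f>0\}$, $v\in V$, have at most $(e+eN/d)^d$ traces on $N$ points. The same
holds for the sets $\{v+f\ge0\}$.
\end{enumerate}

\subsection{Proof of Theorem \ref{T-up}}

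The design is fixed. Write $F_i=F(X_i,T_i)$ and $p_i=\min(F_i,1-F_i)$, so that
$|\xi_i|\le1$, $\E\xi_i^2\le p_i$ and $\E|\xi_i|\le2p_i$. Let $V\subset\mathbb R^n$ be a
linear space of dimension at most $d$, with $d\ge1$. For $u\in V$ put
$$h_i(u)=\tau(F_i+u_i)-F_i .$$
This is a $1$-Lipschitz function of $u_i$, bounded by $1$, and equal to $u_i$ when
$|u_i|\le p_i$. Moreover $|h_i(u)|\ge\min(|u_i|,p_i)$.

\begin{Lemma}\label{L-class}
There are numerical constants $K\ge1$ and $c_0\in(0,1]$ with the following property. Let
$0<q\le1/2$, let $I$ be a set of indices on which $q^2\le p_i\le q$, and let $k\ge Kd$.
Put $U=\{u\in V:\sum_{i\in I}h_i(u)^2\le k\}$. Then
$$\Prob\Big[\sup_{u\in U}\sum_{i\in I}\xi_ih_i(u)>k/8\Big]\le e^{-c_0k}.$$
\end{Lemma}

\begin{proof}
Take $K\ge2^{16}$, and put $N=k/q^4$ and $\varpi=d/N\le1/2$.

\emph{Step 1: reduction to an ellipsoid.} For $R\subset I$ write
$|v|_R^2=\sum_{l\in R}v_l^2$, and for $i\in I$ let
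$$\ell_R(i)=\sup\{v_i^2:\ v\in V,\ |v|_{R\cup\{i\}}\le1\}\in[0,1].$$
The numbers $\ell_R(i)$, $i\in R$, are the diagonal entries of the orthogonal projector of
$\mathbb R^R$ onto the restriction of $V$ to $R$. Their sum is thus at most $d$. Call $R$
\emph{regular} if $\sum_{i\in I}\ell_R(i)\le5N$, and let
$U_R=\{u\in U:|u|_R^2\le4\varpi k\}$.

Let $\mathcal R$ contain each index of $I$ independently with probability $\varpi$,
independently of the data. We claim that
\begin{equation}\label{capture}
\Prob[\mathcal R\text{ is regular and }u\in U_{\mathcal R}]\ge e^{-2d}/2
\qquad\text{for every }u\in U.
\end{equation}
Indeed, the set $O=\{i\in I:|u_i|>q^2\}$ has at most $N$ elements, and
$\sum_{i\in I\setminus O}u_i^2\le k$. The event $\mathcal R\cap O=\emptyset$ has
probability at least $(1-\varpi)^N\ge e^{-2d}$. Conditionally on it, $\mathcal R$ is a
sample of $I\setminus O$ at rate $\varpi$; let $\E'$ denote the conditional expectation.
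Then $\E'|u|_{\mathcal R}^2\le\varpi k$. Since $\ell_{\mathcal R}(i)$ depends only on
$\mathcal R\setminus\{i\}$,
$$\E'\sum_{i\in I\setminus O}\ell_{\mathcal R}(i)
=\frac1\varpi\,\E'\sum_{i\in\mathcal R}\ell_{\mathcal R}(i)\le N.$$
The indices of $O$ add at most $N$ to this sum. Two applications of Markov's inequality
give (\ref{capture}).

Now fix the data, apply (\ref{capture}) to a vector $u$ which realizes the event of the
lemma, and integrate over the data. The probability to be bounded is at most
\begin{equation}\label{reduced}
2e^{2d}\max_{R\text{ regular}}\Prob\Big[\sup_{u\in U_R}\sum_{i\in I}\xi_ih_i(u)>k/8\Big].
\end{equation}
Fix a regular $R$. Let $I'=\{i\in I:\ell_R(i)\le1/2\}$ and $I''=I\setminus I'$, so that
$|I''|\le10N$. Let $W'$ and $W''$ be the suprema over $U_R$ of the sums over $I'$ and
$I''$.

\emph{Step 2: the set $I'$.} For $i\in I'$ and $v\in V$ we have
$v_i^2\le\ell_R(i)(|v|_R^2+v_i^2)$, hence $v_i^2\le2\ell_R(i)|v|_R^2$. So $v_i$ is the
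scalar product of $(v_l)_{l\in R}$ with a vector $a_i\in\mathbb R^R$ such that
$|a_i|^2\le2\ell_R(i)$. Symmetrize with an independent copy $\delta'$ of $\delta$, and
apply (F3) to the maps $(\delta_i-\delta_i')h_i$. This gives
$$\E W'\le\E\sup_{u\in U_R}\sum_{i\in I'}\varepsilon_iu_i
\le\sqrt{4\varpi k}\,\Big(\sum_{i\in I'}|a_i|^2\Big)^{1/2}\le\sqrt{40kd}\le\frac k{32}.$$
As $U_R\subset U$, the variable $W'$ is a convex $\sqrt k$-Lipschitz function of $\delta$.
By (F2), $\Prob[W'>k/16]\le e^{-k/2048}$.

\emph{Step 3: the set $I''$.} Round $h_i(u)$ towards zero to a multiple $\bar h_i(u)$ of
$\eta=q^4/320$. This changes the sum over $I''$ by at most $10N\eta=k/32$. The vector
$(\bar h_i(u))_{i\in I''}$ is determined by which of the inequalities
$\pm u_i\ge l\eta$ hold, for $i\in I''$ and $1\le l\le1/\eta$. There are at most
$6400k/q^8$ such inequalities. By (F4), there are at most $(2^{15}k/(dq^8))^d$ rounded
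vectors.

Let $\lambda=\log(1/q)/32$. Then
$$q(e^\lambda-1-\lambda)\le\frac{q\lambda^2e^\lambda}{2}
=\frac\lambda{64}\,q^{31/32}\log(1/q)\le\frac\lambda{64}.$$
Each rounded vector satisfies $\sum\bar h_i^2\le k$ and $|\bar h_i|\le1$. By (F1) and
Markov's inequality,
$$\Prob\Big[\sum_{i\in I''}\xi_i\bar h_i>k/32\Big]\le e^{-\lambda k/64}=q^{k/2048}.$$
Since $8d\le k/4096$ and $q\le1/2$, we get
$\Prob[W''>k/16]\le(2^{15}k/d)^d\,2^{-k/4096}$.

Altogether, (\ref{reduced}) is at most
$2e^{2d}\{e^{-k/2048}+(2^{15}k/d)^d2^{-k/4096}\}$. This is at most $e^{-c_0k}$ with
$c_0=10^{-4}$, provided $K$ is large enough.
\end{proof}

For a set of indices $I$, let
$$Z(I)=\sup_{u\in V}\sum_{i\in I}\big(2\xi_ih_i(u)-h_i(u)^2/2\big)\ge0.$$
Suppose first that $I$ is as in Lemma~\ref{L-class}, and let $x\ge Kd$. If $Z(I)>x$, some
$u$ satisfies $\sum_I\xi_ih_i(u)>x/2+\sum_Ih_i(u)^2/4$. Let $k$ be the smallest number of
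the form $2^lx$, $l\ge0$, which is at least $\sum_Ih_i(u)^2$. Then
$\sum_I\xi_ih_i(u)>k/8$. Hence
$\Prob[Z(I)>x]\le\sum_{l\ge0}e^{-c_02^lx}\le Ce^{-c_0x}$, and
\begin{equation}\label{mgf}
\E e^{c_0Z(I)/2}\le e^{Cd}.
\end{equation}
Suppose next that $p_i\le d/n$ on $I$. Then $Z(I)\le2\sum_I|\xi_i|$ and
$\E e^{|\xi_i|}\le1+2(e-1)p_i$, so (\ref{mgf}) holds again.

Put $q_j=2^{-2^j}$, and let $L\ge0$ be the first integer such that $q_L\le d/n$. The sets
$\{i:q_{j+1}<p_i\le q_j\}$, $0\le j<L$, and $\{i:p_i\le q_L\}$ partition $\{1,\dots,n\}$
into at most $C\Lambda(n/d)$ classes. The corresponding variables $Z(I)$ are independent,
each satisfies (\ref{mgf}), and their sum dominates $Z(\{1,\dots,n\})$.

Let $V$ be spanned by the values of $S_m$ and of $F$ on the design, with $d=D_m+1$. For
$t\in S_m$ and $u=t-F$ we have $h(u)=\tau(t)-F$. Therefore
$Z_m=\sup_{g\in\tilde S_m}\{2\nu_n(g-F)-\|g-F\|_n^2/2\}$ satisfies
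$$\E e^{c_0nZ_m/2}\le e^{CD_m\Lambda(n/D_m)}.$$
Since $x_+\le e^x$, for $\kappa_0$ large enough this yields
$\E(Z_m-\pen(m)/2)_+\le Ce^{-D_m}/n$.

Finally, $\gamma_n(g)-\gamma_n(F)=\|g-F\|_n^2-2\nu_n(g-F)$. By (\ref{estim}), for every
$m$ and every $g\in\tilde S_m$,
\begin{multline*}
\tfrac12\|\widehat F_{\widehat m}-F\|_n^2+\tfrac12\pen(\widehat m)\\
\le\|g-F\|_n^2-2\nu_n(g-F)+\pen(m)+\sum_{m'\in I_n}\big(Z_{m'}-\pen(m')/2\big)_+ .
\end{multline*}
Taking expectations and using ${\bf(H')}$ ends the proof. $\Box$

\subsection{Proof of Theorem \ref{T-upL2}}

In this proof $n$ denotes the size of one subsample, which only changes the constants.
Let $\widehat F=\widehat F_{\widehat m}$, $r=\E\|\widehat F-F\|_n^2$ and
$\bar D=\E D_{\widehat m}$. Integrating Theorem~\ref{T-up} over the design bounds
$r+\bar D/n$ by the right-hand side of Theorem~\ref{T-upL2}. It remains to show that
\begin{equation}\label{goal}
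\E\|\check F-F\|_P^2\le C\big(r+(\bar D+\Sigma)/n\big).
\end{equation}

Let $\mu$ be the product of $P$ and the uniform law on $[0,1]$. For $g:A\to[0,1]$ put
$E_g=\{(x,y,s):(g-F)^2(x,y)>s\}$, so that $\mu(E_g)=\|g-F\|_P^2$. Let
$\varphi(w)=\Prob[w\in E_{\widehat F}]$. A point of $E_{\check F}$ belongs to at least
two of the three independent copies of $E_{\widehat F}$. Hence
\begin{equation}\label{median}
\E\|\check F-F\|_P^2\le3\int\varphi^2d\mu=6\int_0^1\alpha\,\mu(\varphi>\alpha)\,d\alpha .
\end{equation}

Fix $\alpha\in(0,1)$ and let $Q=\{\varphi>\alpha\}$. Put $w_i=(X_i,T_i,s_i)$, where the
$s_i$ are independent uniform variables, and let $(w_i')$ be an independent sample from
$\mu$. Let $N$ be the number of these $2n$ points which lie in $Q$. For $g=\tau(t)$, the
set $E_g$ is the union of $\{t>F+\sqrt s\}\cap\{F+\sqrt s<1\}$ and
$\{t<F-\sqrt s\}\cap\{F-\sqrt s>0\}$. By (F4), the sets $E_g\cap Q$, $g\in\tilde S_m$,
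have at most $e^{H_m}$ traces on the $2n$ points, where
$$H_m=2D_m\log(e+eN/D_m)\le2D_m\log(16e/\alpha)+\alpha N/8 .$$
The last step uses $\log(1+x)\le\log(1/a)+ax$ with $a=\alpha/16$.

For a set $E$, let $W(E)=\sum_i(\ind_E(w_i')-3\ind_E(w_i))$. Condition on the unordered
pairs $\{w_i,w_i'\}$. Since $(e^{1/2}+e^{-3/2})/2<1$, the conditional expectation of
$e^{W(E)/2}$ is at most $1$ for each trace $E$. Summing over traces and models gives
$$\E\exp\big(W(E_{\widehat F}\cap Q)/2-H_{\widehat m}-D_{\widehat m}\big)\le\Sigma .$$
By Jensen's inequality and $\E N=2n\mu(Q)$,
$$\E W(E_{\widehat F}\cap Q)\le6\bar D\log(16e/\alpha)+\alpha n\mu(Q)/2+2\log\Sigma .$$
The left-hand side is at least $n\int_Q\varphi\,d\mu-3nr\ge\alpha n\mu(Q)-3nr$. Thus
$$\alpha\,\mu(\varphi>\alpha)\le6r+\big(12\bar D\log(16e/\alpha)+4\Sigma\big)/n ,$$
and (\ref{median}) gives (\ref{goal}). $\Box$

\subsection{Two lemmas for the lower bounds}

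Let $P_0$ be a product of Bernoulli laws with means $f_i$. For $B\subset\{i:f_i>0\}$, let
$P_B$ be the law obtained by setting the coordinates in $B$ to $1$.

\begin{Lemma}\label{L-TV}
Let $B,B'$ be i.i.d.\ random subsets of $\{i:f_i>0\}$, let $\mathcal G$ be a family of
subsets, and put
$$\chi=\E\Big[\ind_{\{B\in\mathcal G,\ B\cap B'\ne\emptyset\}}
\prod_{i\in B\cap B'}f_i^{-1}\Big].$$
The total variation distance between $P_0$ and the mixture $\E P_B$ is at most
$\Prob[B\notin\mathcal G]+\sqrt\chi/2$.
\end{Lemma}

\begin{proof}
The density of $P_B$ with respect to $P_0$ is $L_B=\prod_{i\in B}\delta_i/f_i$, and
$\int L_BL_{B'}\,dP_0=\prod_{i\in B\cap B'}f_i^{-1}$. Let $L$ be the average of
$L_B\ind_{\{B\in\mathcal G\}}$ over $B$. Under $P_0$, it has mean $\Prob[B\in\mathcal G]$
and variance at most $\chi$. The distance is at most $\int(1-L)_+dP_0$, which is at most
$\Prob[B\notin\mathcal G]+\sqrt\chi/2$.
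\end{proof}

The next lemma is a form of Assouad's argument. It is stated for one norm, either
$\|\cdot\|_n$ on a fixed design or $\|\cdot\|$. Let $F_0\in\mathcal F$. To each of the $G$
strips attach a random function $t_z\in S$ which vanishes outside the strip and is
non-decreasing and right-continuous in $y$. On that strip, put
$F_z=\max(F_0,\ind_{\{t_z\ge0\}})$.

\begin{Lemma}\label{L-Ass}
Assume that on each strip:
\begin{enumerate}[(a)]
\item almost surely, $\{t_z=0\}$ is negligible for the norm, and the squared distance
between $F_z$ and $F_0$ is at least $\Delta$;
\item the total variation distance between the conditional laws of the responses under
$F_0$ and under the mixture of the $F_z$ is at most $1/2$ on average over the design.
\end{enumerate}
Then every estimator has maximal risk at least $G\Delta/16$ over the $F\in\mathcal F$
whose distance to $\tilde S$ is at most the norm of $F_0$.
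\end{Lemma}

\begin{proof}
Independently on each strip, take $F=F_0$ or $F=F_z$ with probability $1/2$ each. Then
$F\in\mathcal F$. Let $t\in S$ be the sum of the $t_z$ over the strips of the second kind.
As $\lambda\to\infty$, $\tau(\lambda t)$ tends to $\ind_{\{t>0\}}$, and
$|F-\ind_{\{t>0\}}|\le F_0$ outside a negligible set. This bounds the distance from $F$ to
$\tilde S$.

On a given strip, decide that $F\ne F_0$ when the squared distance from the estimator to
$F_0$ is at least $\Delta/4$. A wrong decision implies a loss of at least $\Delta/4$ on
the strip. Given the design, the other strips carry no information on this one. By (b),
the decision is wrong with probability at least $1/4$. Summing over the strips bounds the
Bayes risk from below by $G\Delta/16$.
\end{proof}

From now on, $N_j=2^{8^j}$ for $j\ge1$. We shall use
\begin{equation}\label{Nj}
\begin{gathered}
N_1\cdots N_j\le N_j^{8/7},\qquad (1-N_j^{-2/3})^2\ge0.95,\\
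\sum_{j\ge1}N_j^{-1/3}\le1/6,\qquad \sum_{j\ge1}N_j^{-5/21}\le1 .
\end{gathered}
\end{equation}

\subsection{Proof of Theorem \ref{T-low}}\label{s-tree}

\subsubsection{Construction of the design}

Let $J=J(n,G)$, and let $b\in[0,1)$ be the relative position of $x$ in its strip. For
$1\le j\le J$, cut $[0,1)$ into $N_j$ equal intervals, called the nodes of level $j$.
These partitions are nested. In each strip, and for each node of level $j$ with midpoint
$b$, put one design point at position $b$ and time
$$y=b(1-b)+(2N_j)^{-2}.$$
This uses at most $2GN_J\le n$ points. Put the others at $b=1/2$, $y=0$. Define
$$F_0(x,y)=\tau\big(4y-4b(1-b)\big)^{1/3}.$$
It equals $N_j^{-2/3}$ at the nodes of level $j$, and $0$ at the other design points. By
(\ref{Nj}), $\|F_0\|_n^2\le G/(6n)$.

\subsubsection{Construction of the alternatives}

For $z$ uniform on $[0,1]$, consider on one strip the affine function
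$$t_z(x,y)=y-z^2-(1-2z)b=y-b(1-b)-(b-z)^2 .$$
At a node of level $j$ it equals $(2N_j)^{-2}-(b-z)^2$. Almost surely, it is positive at
the $J$ nodes which contain $z$, and negative at all other design points of the strip.
Call this set of $J$ nodes the \emph{branch} $B$ of $z$. Condition (a) of
Lemma~\ref{L-Ass} holds with $\Delta=0.95J/n$.

\subsubsection{Conclusion}

Two independent branches coincide up to some level and are disjoint afterwards. They share
their node of level $j$ with probability $1/N_j$. Apply Lemma~\ref{L-TV} with $\mathcal G$
the family of all subsets. By (\ref{Nj}),
$$\chi\le\sum_{j=1}^J\frac{(N_1\cdots N_j)^{2/3}}{N_j}\le\sum_{j\ge1}N_j^{-5/21}\le1 .$$
So condition (b) holds, and Lemma~\ref{L-Ass} gives the bound
$0.95\,GJ/(16n)\ge GJ/(20n)$. $\Box$

\subsection{Proof of Theorem \ref{T-lowL2}}

Under a random design, two observations could fall in the same node and reveal the branch.
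We therefore spread each alternative over many trees, each of which is rarely visited. To
keep the dimension small, their branches are the values of a single random polynomial.

Let $J$ be the largest integer such that $N_{2J}\le n^{1/4}$. It has the order of
$\log\log n$, and we take $n$ large. Put
$$\rho=24J,\qquad M=J^5,\qquad G=\lfloor D/(288J)\rfloor\ge D/(576J).$$

\subsubsection{Construction of the model}

Cut each of the $G$ strips into $M$ equal columns, numbered $a=1,\dots,M$. Now
$b\in[0,1)$ denotes the relative position of $x$ in its column. Let
$c_a=\cos(\pi(a-1/2)/M)$. These numbers are at least $M^{-2}$ apart.

Let $S^{(1)}$ consist of the functions of $x$ which, on each strip, are polynomials of
degree at most $2\rho-2$ in $c_a$ and at most $2$ in $b$. It has an orthonormal basis of
functions supported in one strip. Each is $\sqrt G$ times the product of a normalized
discrete cosine in $a$ and a normalized Legendre polynomial in $b$, and these two factors
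are bounded by $\sqrt2$ and $\sqrt5$. Hence $\dim S^{(1)}=3G(2\rho-1)\le D/2$, and
(\ref{A3}) holds for $S^{(1)}$.

Starting from $y=1$ and going down, lay out consecutive horizontal bands
$j=J+1,\dots,2J$, closed at the bottom, with heights $JGN_j/n$. Their total height is at
most $2JGn^{-3/4}\le1/2$. On band $j$, let
$$F_0=N_j^{-2/3},\qquad \psi(y)=(2N_j)^{-2}.$$
Below the bands, let $F_0=0$ and $\psi=-\ind_{[0,1/4)}$. Both functions are non-decreasing
and right-continuous in $y$, and $\|F_0\|^2\le JG/(6n)\le D/n$.

Let $S^{(2)}$ be spanned by $1$ and $\psi$. For $v=\alpha+\beta\psi$,
$$\|v\|_\infty^2\le(2|\alpha|+|\alpha-\beta|)^2
\le5\big(\alpha^2+(\alpha-\beta)^2\big)\le20\int_0^1v^2,$$
so (\ref{A3}) holds for $S^{(2)}$ as well.

\subsubsection{Construction of the alternatives}

Let $\zeta_0,\dots,\zeta_{\rho-1}$ be independent and uniform on $[-1,1]$. On one strip, put
$$z(a)=\frac12+\frac1{8\rho}\sum_{l<\rho}\zeta_lc_a^l\in\Big[\frac38,\frac58\Big],\qquad
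t_z(x,y)=\psi(y)-(b-z(a))^2 .$$
Then $t_z\in S$. In band $j$, the set $\{t_z\ge0\}$ is given by $|b-z(a)|\le1/(2N_j)$. It
has area $J/n$, shared equally between the columns. Below the bands it is negligible.
Condition (a) of Lemma~\ref{L-Ass} holds with $\Delta=0.95J^2/n$.

For $\rho$ distinct columns, the vector of the $z(a)$ is an affine image of $\zeta$. By the
Vandermonde formula, its density is at most
$$\mathcal L=(8\rho)^\rho M^{\rho^2}.$$
This vector lies in $[0,1]^\rho$, so its marginals also have densities at most $\mathcal L$.

\subsubsection{Upper bound of the total variation distance}

Let $B$ be the set of design points of the strip at which $t_z\ge0$. Let $\mathcal G$ be
the family of sets of design points lying in the bands, with at most $6J$ points in each
band and at most one in each column.

Given $z$, the number of points of $B$ in a band is binomial with mean $J$. It exceeds $6J$
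with probability at most $(e/6)^{6J}\le2^{-6J}$. The expected number of pairs of points of
$B$ in a common column is at most $J^4/(2M)$. So, on average over the design,
$$\Prob[B\notin\mathcal G]\le J2^{-6J}+1/(2J).$$

Now fix the design and $B\in\mathcal G$. For a point $i$ of band $j$ write $N(i)=N_j$, so
that $f_i=N(i)^{-2/3}$. Let $I$ be a non-empty subset of $B$. Let $I^*$ consist of the
$\min(|I|,\rho)$ points of $I$ with the largest $N(i)$, and put $\Pi=\prod_{i\in I^*}N(i)$.

The event $i\in B'$ confines the value of $z'$ in the column of $i$ to an interval of length
$1/N(i)$. The points of $I^*$ lie in distinct columns, hence
$$\Prob[I\subset B']\le\mathcal L/\Pi .$$
If $I^*\ne I$, let $N_*=\min_{i\in I^*}N(i)$, so that $\Pi\ge N_*^{24J}$. Since $B$ has at
most $6J$ points per band, (\ref{Nj}) gives
$$\prod_{i\in I\setminus I^*}N(i)\le\big(N_*^{8/7}\big)^{6J}\le\Pi^{2/7}.$$
In all cases, $\prod_{i\in I}f_i^{-1}\le(\Pi^{9/7})^{2/3}=\Pi^{6/7}$. There are at most
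$2^{6J^2}$ possible values $I$ of $B\cap B'$, and $\Pi\ge N_{J+1}$. Therefore
$$\chi\le2^{6J^2}\,\mathcal L\,N_{J+1}^{-1/7}.$$
This tends to $0$, because $\log\mathcal L=O(J^2\log J)$ and $\log_2N_{J+1}=8^{J+1}$.

\subsubsection{Conclusion}

By Lemma~\ref{L-TV}, condition (b) of Lemma~\ref{L-Ass} holds for $n\ge n_0$. The minimax
risk is thus at least $0.95\,GJ^2/(16n)\ge cDJ/n$. $\Box$

\subsection{Proof of Proposition \ref{P-ex}}

Take the design of Section~\ref{s-tree}, but move the nodes of level $j$ to the time
$y=N_j^{-2/3}$. Under $F(x,y)=y$, the responses have the same law $P_0$ as in that section,
and $\|F\|_n^2\le G/(6n)$. On a strip, the function $y^3/4-(b-z)^2$ is positive on the
branch of $z$ and negative at the other design points, for almost every $z$. So
$\tilde S_G$ contains, on the design, the indicator of any union of branches taken in
distinct strips.

Consider the event that some branch of a given strip carries only responses equal to $1$.
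It has probability $1$ under the mixture $\E P_B$, and hence probability at least $1/2$
under $P_0$. Fitting such a branch lowers the contrast by $J/n$ compared with the zero
function. Put $g=\widehat F_{\widehat m}$ and $\Gamma=\gamma_n(0)-\gamma_n(g)$. By
(\ref{estim}) and the assumption on the penalty,
$$\E\Gamma\ge\frac{GJ}{2n}-\frac{GJ}{4n}=\frac{GJ}{4n}.$$

Write $g=\tau(t)$, and let $g'=\tau(2t)=\min(2g,1)$, which also lies in
$\tilde S_{\widehat m}$. Denote the empirical scalar product by
$\langle\cdot,\cdot\rangle_n$. The minimality of $g$ gives
$2\langle\delta,g'\rangle_n-\|g'\|_n^2\le\Gamma$. Since $2g\le g'+g^2$ and $g'\le2g$,
$$\Gamma=2\langle\delta,g\rangle_n-\|g\|_n^2\le\langle\delta,g'\rangle_n
\le\Gamma/2+2\|g\|_n^2 .$$
Thus $\|g\|_n^2\ge\Gamma/4$, and
$$\E\|g-F\|_n^2\ge\tfrac12\E\|g\|_n^2-\|F\|_n^2
\ge\frac{GJ}{32n}-\frac{G}{6n}\ge\frac{(J-6)G}{32n}.\qquad\Box$$

\end{document}
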